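\documentclass[a4paper,10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\ns}[1]{\lVert#1\rVert}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\EE}{E}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A short proof of the convergence rate of a thresholded intrinsic
  Kriging predictor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent\rule{\textwidth}{.2pt}

\noindent\textbf{Abstract} --- Suppose that a Gaussian process and its
intrinsic Kriging predictor are compared with the same threshold at a
given point. Vazquez and Piera Mart\'inez proved that the two
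comparisons disagree with probability
$O(\sigma_n\abs{\log\sigma_n}^{1/2})$, where $\sigma_n^2$ is the Kriging
variance. In the first part of this note, their theorem is obtained from
one application of Chebyshev's inequality, with no truncation parameter
and no Gaussian tail estimate. The resulting bound is linear in
$\sigma_n$, holds for every $n$, and depends neither on the threshold
nor on the unknown mean. In the second part, the linear rate is shown to
be exact.

\smallskip
\noindent\textbf{Keywords} --- Excursion set; Gaussian process;
Intrinsic Kriging; Probability of misclassification

\noindent\rule{\textwidth}{.2pt}

\section{Introduction}

The quantity studied in this note is the probability of
misclassification
\begin{equation}
  \tau_n(x) := \EE\big[(\one_{\xi(x)\geq u}-\one_{\xi_n(x)\geq u})^2\big],
  \label{eq:tau}
\end{equation}
where $\xi$ is a Gaussian process on a set $\XX\subset\RR^d$, $u$ is a
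threshold, and $\xi_n$ is the intrinsic Kriging predictor \citep{Mat73}
built from $\xi(x_1),\ldots,\xi(x_n)$. It controls the error made when
the excursion set
$$
A_u(\xi):=\{x\in\XX : \xi(x)\geq u\}
$$
is replaced by $A_u(\xi_n)$. This replacement is common in reliability
analysis, where $\xi$ models the response of a costly simulator and the
volume $\abs{A_u(\xi)}:=\mu(A_u(\xi))$, under the distribution $\mu$ of
the inputs, is a probability of failure \citep[see for
instance][]{Bect12}.

Let $\sigma_n(x)^2$ be the variance of $\xi(x)-\xi_n(x)$. Theorem~1 of
\citet{VPM06} states that
\begin{equation}
  \tau_n(x)=O\big(\sigma_n(x)\abs{\log\sigma_n(x)}^{1/2}\big)
  \quad\mbox{as } \sigma_n(x)\to 0.
  \label{eq:vpm}
\end{equation}
The difficulty is that, the mean being unknown, the predictor and its
error may be correlated. The original proof regresses $\xi(x)$ on
$\xi_n(x)$, estimates the regression coefficients for large $n$, cuts
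out a window around $u$, bounds a Gaussian tail outside the window, and
finally tunes the width of the window.

In Section~\ref{sec:main}, we condition on the true value $\xi(x)$
instead, and use only the conditional second moment of the error. The
idea of integrating a conditional Chebyshev bound comes from nested
Monte Carlo simulation \citep[Proposition~2.2]{GH19}. What makes it work
here is that the Gaussian density absorbs the growth of the conditional
moment, whatever the correlation. This proves~(\ref{eq:vpm}) without the
logarithm. Section~\ref{sec:exact}, which is not needed for that proof,
gives an equivalent of $\tau_n(x)$, and Section~\ref{sec:example} treats
Brownian motion as an example.

\section{Misclassification by intrinsic Kriging}
\label{sec:main}

\subsection{Setting}

The assumptions are those of \citet[Section~2]{VPM06}. The process $\xi$
is Gaussian and is a representation of an intrinsic random function of
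order $l$, or IRF$(l)$. In particular, a finite sum
$\sum_j\lambda_j\xi(y_j)$ has mean zero as soon as
$\sum_j\lambda_jp(y_j)=0$ for all polynomials $p$ of degree at most $l$.
We write
$$
m(x):=\EE[\xi(x)],\qquad s(x):=\var[\xi(x)]^{1/2}.
$$
Both functions depend on the representation and need not be known.

Given deterministic points $x_1,\ldots,x_n$, call a predictor
$\sum_i\lambda_i\xi(x_i)$ of $\xi(x)$ \emph{admissible} if
$\sum_i\lambda_ip(x_i)=p(x)$ for all such polynomials. (We only consider
values of $n$ for which one exists.) The intrinsic Kriging (IK)
predictor $\xi_n(x)$ is the admissible predictor with the smallest error
variance. The present section uses only one consequence of these
definitions: the pair $(\xi(x),\xi_n(x))$ is Gaussian, and its two
components have the same mean.

\subsection{A linear bound}

\begin{thm}
  \label{thm:main}
  Let $\xi$ be a Gaussian representation of an IRF$(l)$ and let
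  $\xi_n(x)$ be its IK predictor. If $s(x)>0$, then for all $n$ and all
  $u\in\RR$,
  \begin{equation}
    \tau_n(x)\leq\frac{4}{\sqrt{2\pi}}\,\frac{\sigma_n(x)}{s(x)}\,.
    \label{eq:main}
  \end{equation}
\end{thm}

\begin{proof}
  Applying the map $t\mapsto(t-m(x))/s(x)$ to $\xi(x)$, $\xi_n(x)$ and
  $u$, we may assume that $Y:=\xi(x)$ is standard Gaussian. Put
  $\varepsilon:=Y-\xi_n(x)$, $\sigma:=\sigma_n(x)$ and
  $c:=\cov(Y,\varepsilon)$. Then $\varepsilon-cY$ is centered and
  independent of $Y$, with variance $\sigma^2-c^2\geq0$. Since
  $e^{y^2/2}\geq\max(1,y^2)$,
  $$
  \EE[\varepsilon^2\mid Y=y]=(\sigma^2-c^2)+c^2y^2\leq\sigma^2e^{y^2/2}.
  $$
  The indicators in~(\ref{eq:tau}) differ only if
  $\abs{\varepsilon}\geq\abs{Y-u}$. By Chebyshev's inequality given $Y$,
  \begin{align*}
    \tau_n(x)
    &\leq\int_\RR\min\bigg\{1,\frac{\sigma^2e^{y^2/2}}{(y-u)^2}\bigg\}
      \frac{e^{-y^2/2}}{\sqrt{2\pi}}\,dy\\
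    &\leq\int_\RR\min\bigg\{1,\frac{\sigma^2}{(y-u)^2}\bigg\}
      \frac{dy}{\sqrt{2\pi}}
     =\frac{4\sigma}{\sqrt{2\pi}}\,.\qedhere
  \end{align*}
\end{proof}

Since $\abs{\log\sigma}\geq1$ for $0<\sigma\leq1/e$, the
estimate~(\ref{eq:vpm}) follows. The condition $s(x)>0$ is already
implicit in the original proof, where $\var[\xi_n(x)]$, which tends to
$s(x)^2$, is taken to be bounded away from zero. Besides, the case
$s(x)=0$ is immediate. If $m(x)\neq u$, Chebyshev's inequality gives
$\tau_n(x)\leq\sigma_n(x)^2/(m(x)-u)^2$, and (\ref{eq:vpm}) holds again.
If $m(x)=u$, then $\tau_n(x)=1/2$ whenever $\sigma_n(x)>0$, so this case
has to be excluded from~(\ref{eq:vpm}) (see Section~\ref{sec:example}).

Because the constant in~(\ref{eq:main}) is explicit, the bound can be
integrated over $\XX$. Assume that $\xi$ and $\xi_n$ are measurable
processes and that $s>0$ $\mu$-almost everywhere. Two volumes differ by
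at most one, so Fubini's theorem yields
\begin{align}
  \EE\big[(\abs{A_u(\xi)}-\abs{A_u(\xi_n)})^2\big]
  &\leq\EE\Big[\big\lvert\abs{A_u(\xi)}-\abs{A_u(\xi_n)}\big\rvert\Big]
  \nonumber\\
  &\leq\int_\XX\tau_n\,d\mu
   \leq\frac{4}{\sqrt{2\pi}}\int_\XX\frac{\sigma_n}{s}\,d\mu\,.
  \label{eq:volume}
\end{align}
If $1/s$ is $\mu$-integrable, for instance if the variance of $\xi$ is a
positive constant, the mean square error on the volume is thus
$O(\ns{\sigma_n}_\infty)$. This is the volume estimate of \citet{VPM06},
again without the logarithm.

\subsection{Comparison with other arguments}

The shortest earlier route to~(\ref{eq:vpm}) that we know of is the
classical truncation argument \citep[used for instance
in][Section~4]{KS16}. In the notation of the proof above, it reads
\begin{equation}
  \tau_n(x)\leq\PR\{\abs{Y-u}\leq\alpha\}+\PR\{\abs{\varepsilon}>\alpha\},
  \qquad\alpha>0.
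  \label{eq:split}
\end{equation}
One then needs a density bound for the first term, a Gaussian tail
inequality for the second, and a choice of $\alpha$ that balances the
two. This argument is also only a few lines long. The proof of
Theorem~\ref{thm:main} trades the splitting, the tail inequality and the
tuning for the computation of one second moment, and reaches a stronger
conclusion. No choice of $\alpha$ makes the right-hand side
of~(\ref{eq:split}) of order $\sigma$, since the first term would force
$\alpha=O(\sigma)$ and the second would then stay away from zero.

Another route is the inequality
$\tau_n(x)\leq3\ns{\varepsilon}_{L^p}^{p/(p+1)}$, which follows from
\citet[Theorem~3.4]{Avi07} and is proved there by rearrangement. It
gives~(\ref{eq:vpm}) when $p$ is chosen of order $\abs{\log\sigma}$.

The closest result without a logarithm is that of
\citet[Section~3]{KS16}, who also point out that such logarithms come
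from treating the two variables separately. Using the Cauchy
distribution and a case distinction on the correlation, they show that
$\PR\{\abs{U}\leq\abs{V}\}\leq2(\var[V]/\var[U])^{1/2}$ for a
\emph{centered} Gaussian pair $(U,V)$. This gives~(\ref{eq:main}) at the
single threshold $u=m(x)$, with the constant $2$ in place of
$4/\sqrt{2\pi}<1.6$.

\section{Exact convergence rate}
\label{sec:exact}

When the observations are added one at a time, the optimality of the IK
predictor makes its error asymptotically uncorrelated with $\xi(x)$. As
a consequence, the order of the bound~(\ref{eq:main}) is always
attained.

\begin{prop}
  \label{prop:exact}
  Under the assumptions of Theorem~\ref{thm:main}, let $\xi_n$ be based
  on the first $n$ terms of a fixed sequence $(x_i)_{i\geq1}$. If
  $s(x)>0$ and $0<\sigma_n(x)\to0$, then
  $$
  \lim_{n\to\infty}\frac{\tau_n(x)}{\sigma_n(x)}
  =\frac{1}{\pi s(x)}\exp\bigg(-\frac{(u-m(x))^2}{2s(x)^2}\bigg).
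  $$
\end{prop}

\begin{proof}
  Write $m$, $s$, $\sigma_n$ for the values at $x$, and put
  $\varepsilon_n:=\xi(x)-\xi_n(x)$ and $Z_n:=\varepsilon_n/\sigma_n$.
  For $j\leq n$ and $t\in\RR$, the predictor $(1-t)\xi_n(x)+t\xi_j(x)$
  is admissible. The variance of
  $\varepsilon_n+t(\varepsilon_j-\varepsilon_n)$ is therefore smallest
  at $t=0$, which means that
  $\EE[\varepsilon_n\varepsilon_j]=\sigma_n^2$. Thus, for fixed $j$,
  $$
  \EE[Z_n\varepsilon_j]=\sigma_n\to0 .
  $$
  The $Z_n$s are unit vectors of the closed linear span of the
  $\varepsilon_j$s, so they converge weakly to zero in $L^2$. In
  particular, $c_n:=\cov(Z_n,\xi(x))\to0$.

  For large $n$, the law of $\xi(x)$ given $Z_n=z$ is Gaussian with mean
  $m+c_nz$ and variance $s^2-c_n^2\geq s^2/2$. Its density
  $q_n(\cdot\mid z)$ is then bounded uniformly in $n$ and $z$. Given
  $Z_n=z$, the indicators differ when $\xi(x)$ lies between $u$ and
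  $u+\sigma_nz$, and only then (endpoints aside). Hence
  $$
  \frac{\tau_n(x)}{\sigma_n}
  =\int_\RR\int_0^1\abs{z}\,q_n(u+t\sigma_nz\mid z)\,
   \frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dt\,dz\,.
  $$
  By dominated convergence, this tends to $\sqrt{2/\pi}$ times the
  density of $\mathcal{N}(m,s^2)$ at $u$, which is the stated limit.
\end{proof}

\section{Example}
\label{sec:example}

Let $\xi$ be a standard Brownian motion, which represents an IRF$(0)$,
and take $u=0$. Suppose that $x_n$ converges monotonically to $x$. An
admissible predictor is the sum of $\xi(x_n)$ and of a combination of
increments between observation points. These increments are independent
of $\xi(x)-\xi(x_n)$, so $\xi_n(x)=\xi(x_n)$ and
$\sigma_n(x)^2=\abs{x-x_n}$.

First take $x=1$ and $x_n=n/(n+1)$. The angle between $\xi(1)$ and
$\xi(x_n)$ in $L^2$ is $\arcsin\sigma_n(1)$, and the rotational
invariance of the standard Gaussian law in the plane gives Sheppard's
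classical formula
$$
\tau_n(1)=\frac{1}{\pi}\arcsin\sigma_n(1)\sim\frac{\sigma_n(1)}{\pi}\,,
$$
in agreement with Proposition~\ref{prop:exact}.

Now take $x=0$ and $x_n=1/n$. Then $\sigma_n(0)\to0$, whereas
$\tau_n(0)=\PR\{\xi(1/n)<0\}=1/2$ for all $n$. The case where $\xi(x)=u$
almost surely is therefore a true exception to~(\ref{eq:vpm}), and
Section~\ref{sec:main} shows that it is the only one.

\end{document}
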